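# The Optimal Number of Queries for One-Round Locally Private Aggregation of Mallows Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private rank aggregation, an untrusted curator asks each agent $K$ pairwise comparisons among $m$ alternatives and receives only a randomized report. Yan, Li and Liu perturb the answers one at a time and find that $K\approx\epsilon/2$ is best for their protocol. However, their analysis leaves open how many queries are useful when the randomizer may be chosen freely. In this paper we determine, for every $K$ and up to constant factors, how many agents a one-round $\epsilon$-locally private protocol needs to recover the central ranking of a Mallows model with many alternatives.

For fixed dispersion $\theta\le 3/4$ and fixed $\epsilon\le1$, the number is $\Theta(m^2\log m)$ if the answers are perturbed separately and $\Theta((1+m/K)\,m\log m)$ if they are perturbed jointly. It is $\Theta((1+m\log(K+1)/K^2)\,m\log m)$ if a query may also depend on the same agent's earlier answers. The useful number of queries is thus $\Theta(m)$ in the second case and $\Theta(\sqrt{m\log m})$ in the third. Our bounds are also tight in $\theta\in(0,3/4]$ and in $\epsilon$, for $\epsilon\le m^{1/3}$ in the first two cases and $\epsilon\le1$ in the third. They are attained in polynomial time.

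## 1 Introduction

Rank aggregation turns the preferences of many agents into a single ranking, and it is a basic step in crowdsourcing, surveys and voting. Since preferences can be sensitive and the curator may be untrusted, *local differential privacy* (LDP) asks each agent to randomize her report. Agents also have limited attention, so each can answer only some of the possible questions.

Yan, Li and Liu [1] treated both constraints in their protocol LDP-KwikSort. Each agent answers $K$ random pairwise queries and perturbs each answer with budget $\epsilon/K$. Under the Mallows model with dispersion $\theta$, their error bound is best near $K=\epsilon/2$. It then gives exact recovery with $O(m^2\log m/(\theta^2\min(\epsilon,\epsilon^2)))$ agents.

However, this choice of $K$ is tuned to one protocol. We ask for the best trade-off between queries and agents over all one-round protocols whose queries are set by the curator. The answer is given by

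$$\Phi(K')=\frac{m\ln m}{\theta^2\min(1,\epsilon^2)}\left(\frac1{\max(1,\epsilon)}+\frac{\max(1,\theta m)}{K'}\right),\tag{1}$$

where the effective number of queries $K'$ depends on the class of protocols. In the following table, the last two columns refer to fixed $\theta\le3/4$ and $\epsilon\le1$.

| Class | $K'$ | Useful queries | Agents at that $K$ |
|---|---|---|---|
| Separate perturbation | $\min(K,\max(1,\epsilon))$ | $\Theta(1)$ | $\Theta(m^2\log m)$ |
| Joint perturbation | $K$ | $\Theta(m)$ | $\Theta(m\log m)$ |
| Adaptive queries | $K^2/\ln(K+1)$ | $\Theta(\sqrt{m\log m})$ | $\Theta(m\log m)$ |

Our contributions hold for sufficiently large $m$, known $\theta\in(0,3/4]$ and $\epsilon\le m^{1/3}$.

1. We prove that every protocol in each class needs $\Omega(\Phi(K'))$ agents (Theorem 3). In particular, the choice of $K$ in [1] has the right order among all protocols that perturb answers separately.

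2. We give a polynomial-time protocol, LDP-HashSort, that uses $O(\Phi(K'))$ agents in each class, assuming $\epsilon\le1$ in the adaptive class (Theorem 2). At the best $K$, it improves the bound of [1] by a factor of order $\min(m,1/\theta)$ with separate perturbation and of order $m$ with joint perturbation.

3. For $\epsilon\le1$, the full gain from joint perturbation is reached when each agent ranks only $O(1+\sqrt{\theta m})$ alternatives and sends one bit. No fixed questionnaire on asymptotically fewer alternatives reaches it.

The idea is easiest to see for constant $\theta$. The hard comparisons are those between near neighbours in the central ranking, and a random set of about $\sqrt m$ alternatives contains a constant number of them on average. A curator with a good estimate can predict all other comparisons in the set. A one-bit hash of the set's order therefore carries a constant amount of new information. The estimate comes from agents who were given smaller sets, so only the decoding is sequential.

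Section 2 gives the background and Section 3 discusses earlier work. Section 4 defines the problem and the protocol, Section 5 proves the bounds, and Section 6 concludes.

## 2 Preliminaries

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $\|X\|_2=(\mathbf EX^2)^{1/2}$. The main notation is as follows.

| Symbol | Meaning |
|---|---|
| $m,\ n,\ K$ | numbers of alternatives, agents, and queries per agent |
| $\sigma,\ \pi,\ \tau$ | central ranking, an agent's ranking, the curator's estimate |
| $\pi^{ab}$ | $\pi$ with alternatives $a$ and $b$ exchanged |
| $d_c(\tau)$ | number of alternatives that $\tau$ and $\sigma$ order differently relative to $c$ |
| $W$ | $\min(m,1/\theta)$, so that $m/W=\max(1,\theta m)$ |

### 2.1 The Mallows Model

A ranking is a bijection from the alternatives to the positions $[m]$. We write $a\prec b$ for $\pi(a)<\pi(b)$, and $\pi|_S$ for the order induced on a set $S$. The Mallows model [2] gives $\pi$ probability $\mathsf P_\sigma(\pi)\propto\phi^{\mathbf K(\pi,\sigma)}$, where $\mathbf K$ is the Kendall tau distance. As in [1], we use the parameter $\theta=1-\phi$.

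When $\sigma$ is fixed, we name the alternatives by their positions in $\sigma$. Then $|\tau(c)-c|\le d_c(\tau)$. Mallows' formula ([2]; see [3, Section 1.3]) states that, for $D\ge1$,

$$\Pr[a\prec a+D]=G(D):=\frac{D+1}{1-\phi^{D+1}}-\frac{D}{1-\phi^{D}}.$$

**Lemma 1.** *Let $m\ge3$, $0<\theta\le3/4$ and $b=a+D>a$.*

*(a) $\Pr[b\prec a]\lesssim\exp(-D/2W)$, and $\|d_c(\pi)\|_2\lesssim W$ for every $c$.*

*(b) $\Lambda:=\sum_{c\ne a,b}(\Pr[c\prec b]-\Pr[c\prec a])\gtrsim\theta WD$.*

*(c) If $a\prec b$ in $\pi$, then $0\le \mathsf P_\sigma(\pi)-\mathsf P_\sigma(\pi^{ab})\le\min(1,2\theta D)\,\mathsf P_\sigma(\pi)$.*

*Proof.* Write $\phi=e^{-\lambda}$, so that $\theta\le\lambda\le2\theta$. Let $F(z)=z/(1-e^{-z})=\frac z2+\frac z2\coth\frac z2$. Then $G(D)=\int_D^{D+1}F'(\lambda x)\,dx$. On $[0,\infty)$ we have $F'(0)=1/2$, $F''>0$ and $1-F'(z)\lesssim e^{-z/2}$.

The first claim of (a) follows when $W=1/\theta$, and it is trivial when $W=m$. The second follows from the first by the triangle inequality for $\|\cdot\|_2$.

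For (b), set $G(0)=1/2$ and $G(-D)=1-G(D)$. Then $G$ is increasing. Since $\lambda(W+2)\le5$ and $F''\gtrsim1$ on $[0,5]$, we have $G(x+1)-G(x)\gtrsim\theta$ for integers $-W-1\le x\le W$. Now
$$\Lambda=\sum_{k=a}^{b-1}\sum_{c\ne a,b}\big(G(k+1-c)-G(k-c)\big).$$
For each $k$, at least $\min(m-2,\lfloor W\rfloor)\ge W/3$ of the inner terms have $k-c$ in that range.

For (c), the exchange increases the Kendall tau distance by $1+2|\{c:a<c<b,\ a\prec c\prec b\}|$, which lies between $1$ and $2D-1$. ∎

### 2.2 Local Differential Privacy

**Definition 1.** A randomizer whose report has law $\mu_\pi$ on input $\pi$ is *$\epsilon$-LDP* if $\mu_\pi(\mathcal O)\le e^\epsilon\mu_{\pi'}(\mathcal O)$ for all $\pi,\pi'$ and all events $\mathcal O$.

Let $\mathrm{Hel}^2(\mu,\mu')=1-\int\sqrt{\mu\mu'}$. This quantity is at most $\mathrm{KL}(\mu\|\mu')/2$ and is subadditive over product measures. An $\epsilon$-LDP randomizer has $\mathrm{KL}(\mu_\pi\|\mu_{\pi'})\le\epsilon\min(1,e^\epsilon-1)$ [4]. Hence

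$$\mathrm{KL}(\mu_\pi\|\mu_{\pi'})\lesssim\min(\epsilon,\epsilon^2),\qquad \mathrm{Hel}^2(\mu_\pi,\mu_{\pi'})\lesssim\min(1,\epsilon^2).\tag{2}$$

### 2.3 Concentration Inequalities

We use three known inequalities. The first is Bernstein's inequality for Poisson sums, the second follows from [5, Theorem 1.1], and the third follows from [6].

**Lemma 2.** *(a) Let $T$ be the sum of a Poisson$(n)$ number of independent copies of $V$, where $|V|\le4$. Then $\Pr[|T-\mathbf ET|\ge\zeta]\le2\exp(-\zeta^2/(2n\mathbf EV^2+3\zeta))$.*

*(b) Let $X$ be a sum of indicators, each a function of some members of a family of independent variables. If each variable is used by at most $k$ indicators and $\mathbf EX\le\mu$, then $\Pr[X\ge2\mu]\le\exp(-\mu/3k)$.*

*(c) A hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.*

## 3 Related Work

In the central model, Hay et al. [7] gave private versions of several aggregation rules, and Cai et al. [8] obtained optimal rates for ranking from pairwise comparisons.

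In the local model, the closest work is [1]. Alabi et al. [9] and Hillebrand et al. [10] later gave worst-case approximations to the Kemeny ranking. The latter achieve ratio 2 and additive error $\tilde O(m^{2.5}/(\epsilon\sqrt n))$ in one round. These guarantees do not imply exact recovery, and the one-round randomizers read the whole ranking. Xu et al. [11] estimate preference parameters from separately randomized comparisons. We know of no earlier work that determines the trade-off between $K$ and $n$ for general randomizers.

Without privacy, Mao and Wu [3] use groups of comparisons to learn mixtures, and Fotakis et al. [12] study a Mallows model for incomplete rankings. Mao, Weed and Rigollet [13] refine a ranking in stages, using a fresh batch at each stage and only the comparisons that remain uncertain. Our decoder builds on that idea.

Our randomizer is one-bit local hashing [14, 15], and decoding a hash with side information goes back to Slepian and Wolf [16]. Sorting a tournament by its numbers of wins was analysed in [17]. The term of the lower bound that does not involve $K$ follows from a standard information argument [18, 19]. Our contribution is the dependence on $K$ in both bounds.

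## 4 Locally Private Rank Aggregation with $K$ Queries

### 4.1 Problem Formalization

The agents hold independent rankings drawn from $\mathsf P_\sigma$. Before seeing any report, the curator uses public randomness to assign each agent a questionnaire and a randomizer. A report depends on the ranking only through the answers, and it must be $\epsilon$-LDP for every value of the public randomness. We distinguish three classes.

- **Separate.** The questionnaire is a list of at most $K$ pairs. The answers are perturbed independently, with budgets $\epsilon_k$ that sum to at most $\epsilon$. Both solutions of [1] belong to this class.
- **Joint.** The questionnaire is a list of at most $K$ pairs, and the randomizer is arbitrary.
- **Adaptive.** The questionnaire is a comparison tree of depth at most $K$, which the agent follows on her own. The randomizer is arbitrary.

A protocol *succeeds* if, for every $\sigma$, it outputs $\sigma$ with probability at least $2/3$. The value $K'$ for each class is the one in the table of Section 1.

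### 4.2 Protocol Overview

We first describe the joint solution. Each agent receives $g=\min(K,\lceil\epsilon\rceil)$ disjoint *blocks* of $s$ alternatives. Put $\kappa=\tanh(\epsilon/2g)$, which is of order $\min(1,\epsilon)$. A block needs $\mathrm{cost}(s)=\binom s2$ queries. We also put $t(s)=s$ and $P=[s]$; these choices change in Section 4.5.

The agents form batches $j=0,\dots,J$, where $J=\lfloor\log_2(m/W)\rfloor$. Define

$$\Delta_j=m2^{-j},\qquad \ell_j=\min(j+1,\ J-j+1),\qquad M_j=\ell_j^6\Delta_j.$$

Before batch $j$ is decoded, $\Delta_j$ will control the average error of the estimate and $M_j$ its largest error. Note that $\Delta_j\ge W$.

Let $\delta\le1$ be a small absolute constant and $\alpha\ge1$ a large one. The block size $s_j$ is the largest $s\ge3$ with

$$g\cdot\mathrm{cost}(s)\le K\quad\text{and}\quad s\,t(s)\le\delta2^j,\tag{3}$$

or $s_j=2$ if there is no such $s$. Put $t_j=t(s_j)$ and

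$$A_j=\alpha\Big(1+\frac{\ln m}{\ell_j^2}\Big)\ \ (j<J),\qquad A_J=\frac{\alpha\ln m}{\theta^2},\qquad n_j=\frac{A_j\,m\,2^j}{g\kappa^2s_jt_j}.$$

The curator has $n=\lceil2\sum_jn_j\rceil$ agents and draws independent Poisson$(n_j)$ batch sizes. It aborts if their sum exceeds $n$. All batches report at the same time.

### 4.3 Local Perturbation

For an ordering $O$ of a block, let $O_P$ be the list of the alternatives whose ranks in $O$ lie in $P$, in order. Encode such lists injectively as bit strings of equal length. For a uniform bit string $w$, let $h(\cdot)=(-1)^{\langle w,\mathrm{enc}(\cdot)\rangle}$.

**Algorithm 1 (an agent in batch $j$).**

1. Receive $g$ uniformly random disjoint blocks of size $s_j$, each with its own $P$ and an independent hash $h$.
2. For each block $S$, find $(\pi|_S)_P$ by pairwise comparisons.
3. For each block independently, report $Y=h((\pi|_S)_P)$ with probability $(1+\kappa)/2$, and the opposite sign otherwise.

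For every ordering $O$ of $S$ that is chosen independently of $h$ and the agent's coins,

$$\mathbf E[\,Y\,h(O_P)\mid\pi,S,P\,]=\kappa\,\mathbf 1\{(\pi|_S)_P=O_P\}.\tag{4}$$

### 4.4 Post-processing

Let $\tau$ be the current estimate. For a pair $a,b$ and a *radius* $\rho\in\{\Delta_j,2\Delta_j,4\Delta_j,\dots\}$, let

$$I_\rho=\{c\ne a,b:\ |\tau(c)-\min(\tau(a),\tau(b))|\le\rho\}.$$

Then $|I_\rho|\le2\rho$. A block $S$ of batch $j$ is *usable* if:

- it contains exactly one $x\in\{a,b\}$;
- the set $R=S\setminus\{x\}$ contains exactly one element $c$ of $I_\rho$; and
- $P$ contains $i$ and $i+1$, where $i$ is the rank of $c$ in $\tau|_R$.

For a usable block, let $O^-$ and $O^+$ be $\tau|_R$ with $x$ inserted immediately before and immediately after $c$. Put $Z=Y\,(h(O^+_P)-h(O^-_P))$. Let $T_\rho$ be the sum of $Z$ over usable blocks with $x=b$, minus the sum over those with $x=a$.

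**Algorithm 2 (the curator).** Start from any ranking $\tau_0$. For $j=0,\dots,J$, take $\tau=\tau_j$ and do the following.

1. For each pair with $|\tau(a)-\tau(b)|>2M_j$, take the order given by $\tau$ as its verdict.
2. *Test* every other pair. Find the smallest radius that maximizes $|T_\rho|/\rho^{2/3}$. Declare $a$ before $b$ if this $T_\rho$ is positive, and $b$ before $a$ if it is negative. Follow $\tau$ if it is zero.
3. Let $v(c)$ be one plus the number of alternatives declared before $c$. Obtain $\tau_{j+1}$ by sorting on $v$.

Output $\tau_{J+1}$.

### 4.5 Separate and Adaptive Solutions

The separate solution is the joint solution with $K$ replaced by $g$. Every block is then a single pair.

The adaptive solution assumes $\epsilon\le1$, so $g=1$. It takes $t=t(s)=\lceil s/\log_2s\rceil$ and $P=[i_0,i_0+t]\cap[s]$, where $i_0$ is public and uniform in $\{2-t,\dots,s-1\}$. The agent finds the alternatives with ranks in $P$ by linear-time selection [20] and sorts only those. This takes $O(s+t\log t)=O(s)$ comparisons. In (3) we therefore use $\mathrm{cost}(s)=C_0s$ for a suitable constant $C_0\ge1$. A block of size 2 takes one comparison.

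In all three solutions, $P$ is an interval of diameter at most $t$. It contains each pair of consecutive ranks with the same probability $\omega\ge t/2s$. Indeed, $\omega=t/(s+t-2)$ in the adaptive solution and $\omega=1$ otherwise.

## 5 Theoretical Analysis

### 5.1 Privacy Guarantee

**Theorem 1.** *Each solution of LDP-HashSort is $\epsilon$-LDP and belongs to its class.*

*Proof.* Given the public randomness and $\pi$, the $g$ bits are independent. Changing $\pi$ changes the probability of each bit's value by a factor of at most $(1+\kappa)/(1-\kappa)=e^{\epsilon/g}$. The query bound follows from (3) and $g\le K$. In the separate solution, each bit depends on one answer. ∎

### 5.2 Utility Guarantee

**Theorem 2.** *Let $m$ exceed an absolute constant, and let $0<\theta\le3/4$, $0<\epsilon\le m^{1/3}$ and $K\ge1$. For the adaptive solution, assume also $\epsilon\le1$. Then LDP-HashSort uses $O(\Phi(K'))$ agents and outputs $\sigma$ with probability at least $1-1/m$.*

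We analyse the protocol with an unlimited supply of agents and add the probability of aborting at the end. The constants hidden in Lemmas 3–5 do not depend on $\delta$ or $\alpha$.

Put $H_j=m/(j+1)$. We show that $\tau_j$ satisfies the invariant

$$\max_c d_c(\tau_j)\le M_j,\qquad \sum_{c\in V}d_c(\tau_j)\le(|V|+H_j)\Delta_j\ \text{ for every interval }V\subseteq[m].\tag{5}$$

It holds for $j=0$ because $M_0=\Delta_0=m$.

Fix $j$ and a ranking $\tau=\tau_j$ that satisfies (5). Batch $j$ is independent of $\tau$. We drop the index $j$ from the parameters and write $d_c=d_c(\tau)$ and $L=mt/s$.

We always have $M\lesssim H$, since $(j+1)^72^{-j}\lesssim1$. If $s\ge3$, then (3) gives $s/t\le j+1$ and $s^2\le\delta(j+1)2^j$. Therefore

$$L\ge H,\qquad (s/m)^2L\Delta\le\delta,\qquad sM/m\lesssim\sqrt\delta\qquad(s\ge3).\tag{6}$$

In every case $s\lesssim\sqrt{m\ln m}$, so $gs\le m/2$ for large $m$ and the disjoint blocks exist.

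#### 5.2.1 Analysis of One Test

Consider a tested pair $a<b=a+D$. By (5), $D\le4M$. Put $U=D+W$ and

$$r=r_{ab}=\Delta+d_a+d_b+\frac1U\sum_c\exp\Big(-\frac{|c-a|}{2U}\Big)d_c .$$

Then $\Delta\le r\lesssim M$.

A given block meets $\{a,b\}$ in exactly $\{a\}$ with probability $q=\frac{s(m-s)}{m(m-1)}$, and likewise for $b$. In either case $R$ is a uniform $(s-1)$-subset of the other alternatives. It contains a given one with probability $p=\frac{s-1}{m-2}$. Conditionally on this, it contains a second given one with probability $p'=\frac{s-2}{m-3}\le s/m$, and two further given ones with probability at most $p'^2$. Note that $p'=0$ if $s=2$.

Put $N=n_jgqp\omega$. Since $p,q\ge s/2m$,

$$N\kappa^2\Delta\ge A/8.\tag{7}$$

**Lemma 3.** *Let $\Lambda$ be as in Lemma 1. If $\delta$ is small enough, there is a radius $\rho^\circ\lesssim D+r$ such that*

$$\mathbf ET_{\rho^\circ}\ge N\kappa\Lambda\qquad\text{and}\qquad\mathbf ET_\rho\ge-\tfrac14N\kappa\Lambda\,(\rho/\rho^\circ)^{2/3}\ \text{ for every radius }\rho.$$

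*Proof.* **Symmetrization.** Whether $R\cup\{x\}$ is usable depends only on $(R,P)$. If it is usable, put

$$\psi(\pi,x)=\mathbf 1\{(\pi|_{R\cup\{x\}})_P=O^+_P\}-\mathbf 1\{(\pi|_{R\cup\{x\}})_P=O^-_P\},$$

and otherwise put $\psi=0$. The difference $f=\psi(\pi,b)-\psi(\pi,a)$ changes sign when $\pi$ is replaced by $\pi^{ab}$. So (4) gives

$$\mathbf ET_\rho=n_jgq\kappa\sum_{\pi:\,a\prec b}\nu(\pi)\,\mathbf E_{R,P}f,\qquad \nu(\pi)=\mathsf P_\sigma(\pi)-\mathsf P_\sigma(\pi^{ab}).\tag{8}$$

Let $B=\{c:a\prec c\prec b\}$ and $\beta=\min(1,2\theta D)$. Then $\sum_{\pi:a\prec b}\nu(\pi)|B|=\Lambda$. Lemma 1(c) gives $0\le\nu\le\beta\mathsf P_\sigma$ on these rankings. Checking the cases $W=1/\theta$ and $W=m$, and using Lemma 1(b), we get

$$\beta U\le4\theta WD\lesssim\Lambda.\tag{9}$$

An element of $B$ outside $[a,b]$ is inverted with $a$ or with $b$. Lemma 1(a) therefore gives

$$\Pr[c\in B]\lesssim\exp(-|c-a|/2U),\qquad \big\||B|\big\|_2\le\sum_c\Pr[c\in B]^{1/2}\lesssim U.\tag{10}$$

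**Negative contributions.** Fix $\pi$ with $a\prec b$, and a usable $(R,P)$ with $R\cap I_\rho=\{c\}$. The value $\psi(\pi,x)=1$ implies $c\prec x$, and the value $-1$ implies $x\prec c$. Hence $f\ge0$ if $c\in B$, and $f\ge-1$ otherwise.

If $R\cap B=\emptyset$, then $a$ and $b$ occupy the same place relative to $R$, so $f=0$. Thus $f<0$ requires $R$ to contain an element of $B$ and a different element of $I_\rho$. It follows that

$$\mathbf E_{R,P}\max(-f,0)\le\omega p\,|B|\min(1,2p'\rho).\tag{11}$$

**Positive contributions.** Call a pair *discordant* if $\pi$ and $\tau$ order it differently. An alternative $u$ lies in at most $\tilde d_u=d_u(\pi)+d_u$ discordant pairs. For $c\in B\cap I_\rho$, let $\mathcal G_c$ be the event that:

- $R\cap(B\cup I_\rho)=\{c\}$; and
- no element within $t$ ranks of $c$ in $\tau|_R$, including $c$, lies in a discordant pair inside $R$.

On $\mathcal G_c$, the elements within $t$ ranks of $c$ have the same ranks in $\pi|_R$ and $\tau|_R$. Moreover, relative to $R$, the ranking $\pi$ puts $a$ immediately before $c$ and $b$ immediately after it. So $f=2$ whenever $P$ contains the two required ranks, which has probability $\omega$. The events $\mathcal G_c$ are disjoint.

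To bound the probability that $\mathcal G_c$ fails, condition on three distinct elements $c,u,u'$ lying in $R$. Let $y=|\tau(u)-\tau(c)|/L$, so $y\le s/t$. If $y\ge16$, then $s\ge16$ and $yL\ge16$. The number of remaining elements of $R$ that $\tau$ places between $c$ and $u$ is then hypergeometric, with mean at least
$$(s-4)(yL-4)/m\ge yt/2\ge8t.$$
By Lemma 2(c), $u$ is within $t$ ranks of $c$ with probability $\lesssim\exp(-y/16)$. This bound is trivial for $y<16$.

We also have $yL\ge|u-c|-2M$, and $M\lesssim L$ when $s\ge3$. A union bound now gives

$$1-\Pr[\mathcal G_c\mid c\in R]\le\chi_c:=p'(|B|+2\rho+\tilde d_c)+Cp'^2\sum_u\exp\Big(-\frac{|u-c|}{16L}\Big)\tilde d_u$$

for an absolute constant $C$. Split the last sum into intervals of length $\lceil L\rceil$. Then Lemma 1(a), (5), (6) and (10) give

$$\|\chi_c\|_2\lesssim p'(M+\rho)+p'^2L\Delta\le p'(M+\rho)+\delta.\tag{12}$$

**Combining the bounds.** The events $\mathcal G_c$ and (11) show that

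$$\frac{\mathbf E_{R,P}f}{\omega p}\ge2|B|-2|B\setminus I_\rho|-2\sum_{c\in B}\chi_c-2p'\rho|B|.$$

By Cauchy–Schwarz, (10) and (12),
$$\mathbf E\sum_{c\in B}\chi_c\lesssim U\big(p'(M+\rho)+\delta\big).$$
If $c\in B\setminus I_\rho$, then $|c-a|+D+d_c+d_a+d_b>\rho$. By (10),

$$\mathbf E|B\setminus I_\rho|\le\frac1\rho\sum_c\Pr[c\in B]\,(|c-a|+D+d_c+d_a+d_b)\lesssim\frac{U(D+r)}\rho.$$

Insert these estimates in (8), using $\nu\le\beta\mathsf P_\sigma$ and (9) for the two middle terms. For an absolute constant $C_1\ge1$,

$$\mathbf ET_\rho\ge N\kappa\Lambda\left(2-C_1\Big[\frac{D+r}\rho+p'(M+\rho)+\delta\Big]\right).$$

Let $\rho^\circ$ be the smallest radius that is at least $2C_1(D+r)$. Then $\rho^\circ\le4C_1(D+r)\lesssim M$, so $p'(M+\rho^\circ)\lesssim\sqrt\delta$ by (6). For small $\delta$ this proves the first claim, and it also gives $2p'\rho^\circ\le1/8$. Finally, (8) and (11) give $\mathbf ET_\rho\ge-N\kappa\Lambda(2p'\rho)^{2/3}$, which proves the second claim. ∎

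We fix $\delta$ from now on.

**Lemma 4.** *For an absolute constant $c_1>0$, the verdict on a tested pair is wrong with probability*

$$\lesssim\exp\big(-c_1A\min(z,z^2)\big),\qquad\text{where } z=\frac{\theta WD}{\Delta^{1/3}(D+r)^{2/3}}.$$

*Proof.* Put $\Xi=N\kappa\Lambda/(\rho^\circ)^{2/3}$ and $\zeta_\rho=\Xi\rho^{2/3}/4$. Suppose that $|T_\rho-\mathbf ET_\rho|<\zeta_\rho$ for all radii. By Lemma 3, $T_\rho/\rho^{2/3}$ exceeds $3\Xi/4$ at $\rho^\circ$ and exceeds $-\Xi/2$ everywhere. The verdict is then correct.

An agent has at most two blocks that meet $\{a,b\}$, and each has $|Z|\le2$. A given block is usable with probability at most $2q\cdot2p\rho\cdot\omega$. So an agent's contribution $V$ to $T_\rho$ satisfies $|V|\le4$ and $n_j\mathbf EV^2\le32N\rho$.

For $\rho=2^k\Delta$, Lemma 1(b) gives $\zeta_\rho\gtrsim N\kappa\Delta z\,2^{2k/3}$. By (7) and $\kappa\le1$, the exponent in Lemma 2(a) is

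$$\gtrsim\min\big(\zeta_\rho^2/(N\rho),\ \zeta_\rho\big)\gtrsim A\min(z,z^2)\,2^{k/3}.$$

Sum the failure probabilities over $k\ge0$, using $\sum_k\exp(-y2^{k/3})\lesssim\exp(-y)$ for $y\ge1$. When $y<1$ the claimed bound is trivial. ∎

#### 5.2.2 Analysis of One Stage

**Lemma 5.** *If $\alpha$ is large enough and $j<J$, then $\tau_{j+1}$ satisfies (5) with probability at least $1-m^{-2}$.*

*Proof.* Since $J\ge1$, we have $\theta W=1$. By (5), all untested pairs receive correct verdicts. Let $e_c$ be the number of wrong verdicts that involve $c$. Then $|v(c)-c|\le e_c$. Hence, if $\tau_{j+1}$ inverts $c$ and $c'$,

$$|c-c'|\le e_c+e_{c'}.\tag{13}$$

**The largest error.** We have $M_{j+1}\ge M/128$. A tested pair with $D\ge M_{j+1}/8$ therefore has $z\gtrsim(M/\Delta)^{1/3}=\ell^2$. Since $A\ell^2\ge\alpha\ln m$, Lemma 4 shows that it is wrong with probability at most $m^{-5}$ for large $\alpha$.

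So with probability at least $1-m^{-3}$, every $e_c$ is at most $M_{j+1}/4$. By (13), inverted pairs are then at distance at most $M_{j+1}/2$, and $d_c(\tau_{j+1})\le M_{j+1}$ for every $c$.

**The expected number of wrong verdicts.** Split $[m]$ into $j+1$ intervals, called cells, with sizes between $H/2$ and $2H$. For a fixed cell, let $X$ count the wrong verdicts on pairs that meet it. Let $\eta>0$ be a small constant, chosen below. At most $\eta H\Delta/2$ of these pairs have $D\le\eta\Delta/8$.

Since $A\ge\alpha$, the bound of Lemma 4 is $\lesssim\alpha^{-3/4}z^{-y}$ both for $y=3/2$ and for $y=9/2$. Use the first value when $r\ge D$ and the second when $r<D$. As $r\ge\Delta$, in both cases

$$\Pr[\text{the verdict on }a,b\text{ is wrong}]\lesssim\alpha^{-3/4}\,\Delta^{1/2}\,r_{ab}\,D^{-3/2}.$$

For fixed $D$, the pairs $(a,a+D)$ that meet the cell have $a$ in two intervals of length at most $2H$. Applying (5) to translates of these intervals gives $\sum_ar_{a,a+D}\lesssim H\Delta$. Also $\sum_{D>x}D^{-3/2}\le3x^{-1/2}$ for every $x>0$. The pairs with $D>\eta\Delta/8$ thus contribute $\lesssim\alpha^{-3/4}\eta^{-1/2}H\Delta$ to $\mathbf EX$. For $\alpha$ large in terms of $\eta$, we obtain $\mathbf EX\le\eta H\Delta$.

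**Concentration.** An agent's *record* consists of her blocks, rank sets, hashes and reported bits. It takes finitely many values. Because the batch size is Poisson, the numbers of agents with the different records are independent.

The verdict on $a,b$ uses only the counts of records whose blocks contain $a$ or $b$. Each alternative lies in at most $4M$ tested pairs, so each count is used by at most $4gsM$ verdicts. For large $m$, Lemma 2(b) gives

$$\Pr[X\ge2\eta H\Delta]\le\exp\Big(-\frac{\eta m}{12(j+1)gs\ell^6}\Big)\le\exp(-m^{1/7}),$$

because $gs\lesssim m^{5/6}\sqrt{\ln m}$. We take a union bound over the cells.

**The average error.** Suppose that none of these failures occurs. Charge each pair inverted by $\tau_{j+1}$ to an endpoint with the larger value of $e_c$. By (13), an alternative $c$ receives at most $4e_c$ charges.

For an interval $V$, let $V^+$ be $V$ enlarged by $M_{j+1}/2\lesssim H$ on each side. It meets $\lesssim|V|/H+1$ cells, so

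$$\sum_{c\in V}d_c(\tau_{j+1})\le8\sum_{c\in V^+}e_c\lesssim\eta(|V|+H)\Delta.$$

We have $H_{j+1}\ge H/2$ and $\Delta_{j+1}=\Delta/2$. So a small absolute constant $\eta$ gives (5). We fix this $\eta$ first and then choose $\alpha$. ∎

#### 5.2.3 Proof of Theorem 2

By Lemma 5, $\tau_J$ satisfies (5) except with probability at most $Jm^{-2}$. In the last stage $M_J=\Delta_J<2W$, so every tested pair has $D+r\lesssim W$ and $z\gtrsim\theta$. By Lemma 4 and the choice of $A_J$, all verdicts are correct except with probability at most $m^{-3}$. In that case $\tau_{J+1}=\sigma$.

The protocol aborts with probability at most $\exp(-\sum_jn_j/3)$. This is at most $m^{-2}$, since $n_J\ge A_Jm/4g$. The total failure probability is at most $1/m$.

It remains to count the agents, with $\delta$ and $\alpha$ now fixed. The value $s_j+1$ violates (3), so $s_jt_j\gtrsim\min(K'/g,\ 2^j)$ in all three solutions. In the adaptive solution this uses the fact that $s\gtrsim K$ implies $s\,t(s)\gtrsim K^2/\ln(K+1)$. Since $2^j\le m/W$,

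$$n_j\lesssim A_j\,\frac m{\kappa^2}\Big(\frac1g+\frac{m/W}{K'}\Big).$$

Finally, $\sum_j\ell_j^{-2}\lesssim1$ gives $\sum_jA_j\lesssim\theta^{-2}\ln m$. Together with $1/g\le1/\max(1,\epsilon)+1/K'$, this yields $n\lesssim\Phi(K')$. ∎

### 5.3 Lower Bound

**Theorem 3.** *Let $m$ exceed an absolute constant, and let $0<\theta\le3/4$, $0<\epsilon\le m^{1/3}$ and $K\ge1$. In each of the three classes, every successful protocol uses $\Omega(\Phi(K'))$ agents.*

The proof measures how often a questionnaire compares neighbours. For a comparison tree $\mathcal T$, let $\mathrm{adj}(\mathcal T)$ be the expected number of distinct compared pairs that are adjacent in the input, when the input is a uniformly random ranking.

**Lemma 6.** *A list of $K$ pairs has $\mathrm{adj}\le2K/m$. A tree of depth at most $K\le m/4$ has $\mathrm{adj}\lesssim K^2/(m\ln(K+1))$.*

*Proof.* A fixed pair is adjacent with probability $2/m$. This proves the first claim, and also the second for $K=1$.

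Let $K\ge2$ and $s=4K$. List the alternatives in the order in which the tree first mentions them, and pad the list to length $s$ by a fixed rule. Each new entry is determined by the positions of the earlier ones. So the positions of the entries form a uniform sequence of $s$ distinct numbers. Their relative order $\varrho$ is uniform and independent of the set of positions, and it determines the leaf reached.

Two entries can be adjacent in the input only if they are adjacent in $\varrho$. Given $\varrho$, such a pair is adjacent in the input with probability $\binom{m-1}{s-1}/\binom ms=s/m$. Hence $\mathrm{adj}(\mathcal T)=(s/m)\,\mathbf EX$, where $X$ counts the distinct compared pairs that are adjacent in $\varrho$.

Any $y\le K$ given pairs of list indices are all adjacent in $\varrho$ with probability at most $2^y(s-y)!/s!\le K^{-y}$. There are at most $2^K$ leaves, and each has at most $2^K$ subsets of compared pairs. Thus $\Pr[X\ge y]\le4^KK^{-y}$, and $\mathbf EX\le2K/\log_2K+2$. ∎

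For $i\le\lfloor m/2\rfloor$, call the alternatives at positions $2i-1$ and $2i$ of $\sigma$ the *$i$-th couple*. Let $\sigma^i$ and $\pi^i$ be $\sigma$ and $\pi$ with this couple exchanged.

**Lemma 7.** *Let $\sigma$ be uniform and $\pi\sim\mathsf P_\sigma$. For every tree $\mathcal T$,*

$$\sum_i\Pr[\pi\text{ and }\pi^i\text{ reach different leaves}]\lesssim W\,\mathrm{adj}(\mathcal T).$$

*Proof.* Write $\pi=\xi\circ\sigma$, where $\xi$ is a Mallows permutation of $[m]$ centred at the identity. Then $\pi$ is uniform and independent of $\xi$. Let $\gamma_y$ be the probability that $\mathcal T$ compares the alternatives at positions $y$ and $y+1$ of a uniform ranking. Then $\sum_y\gamma_y=\mathrm{adj}(\mathcal T)$.

Given $\xi$, we obtain $\pi^i$ from $\pi$ by exchanging positions $\xi(2i-1)$ and $\xi(2i)$. This is a fixed product of transpositions $(y,y+1)$, in which each cut $y$ between the two positions is used at most twice. Every intermediate ranking is uniform, so such a step changes the leaf with probability at most $\gamma_y$.

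It remains to show that each cut $y$ separates $O(W)$ couples in expectation. Let $x$ be the number of $c\le y$ with $\xi(c)>y$. The same number cross the cut in the other direction. So at most $1+2x$ couples are separated, and at least $x^2$ pairs $c\le y<c'$ are inverted. By Lemma 1(a), $\mathbf Ex^2\lesssim\sum_DD\exp(-D/2W)\lesssim W^2$. ∎

*Proof of Theorem 3.* Fix an agent and the public randomness. Let $\bar\mu_\sigma$ be the law of her report when $\pi\sim\mathsf P_\sigma$, and put

$$\mathcal I(\sigma)=\sum_i\mathrm{KL}(\bar\mu_{\sigma^i}\|\bar\mu_\sigma).$$

A successful protocol distinguishes the $\lfloor m/2\rfloor$ rankings $\sigma^i$. By Fano's inequality, the average divergence of their transcript laws from the transcript law under $\sigma$ is at least $\frac23\ln\lfloor m/2\rfloor-\ln2$. The reports are independent given the public randomness. Hence

$$\sum_{\text{agents}}\mathbf E\,\mathcal I(\sigma)\gtrsim m\ln m,$$

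where the expectation is over the public randomness. This holds for every $\sigma$, and so also on average over a uniform $\sigma$. By (1), it suffices to prove

$$\mathcal I(\sigma)\lesssim\theta^2\min(\epsilon,\epsilon^2),\tag{14}$$

$$\mathbf E_\sigma\,\mathcal I(\sigma)\lesssim\theta^2\min(1,\epsilon^2)\,K'W/m.\tag{15}$$

**Proof of (14).** Let $X_i$ indicate that $\pi$ inverts the $i$-th couple. Exchanging that couple changes $\mathbf K(\pi,\sigma)$ by exactly one and leaves the other indicators unchanged. So the $X_i$ are independent under $\mathsf P_\sigma$. Also,

$$\mathsf P_{\sigma^i}(\pi)/\mathsf P_\sigma(\pi)=1+(\phi^{-1}-\phi)(X_i-\mathbf EX_i),\qquad \phi^{-1}-\phi\le5\theta.$$

Let $Y$ be the report, and let $I$ denote mutual information under $\mathsf P_\sigma$. Bounding KL by $\chi^2$ and using Pinsker's inequality gives

$$\mathrm{KL}(\bar\mu_{\sigma^i}\|\bar\mu_\sigma)\le25\theta^2\,\mathbf E\big(\mathbf E[X_i\mid Y]-\mathbf EX_i\big)^2\lesssim\theta^2I(X_i;Y).$$

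By independence and (2), $\sum_iI(X_i;Y)\le I(\pi;Y)\lesssim\min(\epsilon,\epsilon^2)$.

**Proof of (15).** The laws $\mathsf P_\sigma$ and $\mathsf P_{\sigma^i}$ give the same mass to each set $\{\pi,\pi^i\}$. Within it, they have the conditional weights $(1\pm\theta^*)/2$ in opposite orders, where $\theta^*=\theta/(2-\theta)\le\min(\theta,3/5)$. Convexity of KL and the bound by $\chi^2$ give

$$\mathrm{KL}(\bar\mu_{\sigma^i}\|\bar\mu_\sigma)\le5\theta^2\,\mathbf E_\pi\!\int\frac{(\mu_\pi-\mu_{\pi^i})^2}{\mu_\pi+\mu_{\pi^i}}\le20\theta^2\,\mathbf E_\pi\mathrm{Hel}^2(\mu_\pi,\mu_{\pi^i}).$$

In the joint and adaptive classes, the Hellinger term vanishes unless $\pi$ and $\pi^i$ reach different leaves. It is always $\lesssim\min(1,\epsilon^2)$ by (2). Lemmas 6 and 7 now give (15), except in the adaptive class with $K>m/4$. There $K'W/m\gtrsim m/\ln m\ge\max(1,\epsilon)$, so (15) follows from (14).

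In the separate class, the Hellinger term is $\lesssim\sum_k\min(1,\epsilon_k^2)\mathbf 1\{\text{answer }k\text{ differs}\}$. Apply Lemmas 6 and 7 to each query on its own. Then (15) follows from

$$\sum_k\min(1,\epsilon_k^2)\le\min(K,\epsilon,\epsilon^2)=\min(1,\epsilon^2)\,K'.\qquad∎$$

### 5.4 Computational Complexity

**Running time.** An agent makes at most $K$ comparisons and evaluates $g$ hashes. The statistic $T_\rho$ is constant for $\rho\ge m$, so a test needs only $O(\log m)$ radii. There are $O(m^2)$ tests in each of $O(\log m)$ stages. The curator therefore runs in time polynomial in $m$ and $n$.

**Communication cost.** An agent in batch $j$ receives $O(gs_j\log m)$ bits and sends $g\le\lceil\epsilon\rceil$ bits.

### 5.5 Discussion

Put $Q=\max(1,\theta m)$. Under the assumptions of Theorem 2, the two theorems show when further queries stop reducing the order of the number of agents.

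1. With separate perturbation, this happens at $K=\Theta(\max(1,\epsilon))$, in agreement with [1].
2. With joint perturbation, it happens at $K=\Theta(Q\max(1,\epsilon))$. The number of agents is then smaller by a factor of order $Q$.
3. With adaptive queries and $\epsilon\le1$, it happens at $K=\Theta(\sqrt{Q\ln(Q+1)})$.

For $\epsilon\le1$, condition (3) shows that the joint solution presents at most $\max(2,\sqrt Q)$ alternatives to an agent. Conversely, a fixed questionnaire on $s$ alternatives has at most $\binom s2$ distinct pairs. By Theorem 3, it needs $s\gtrsim\sqrt Q$ to match the best number of agents.

## 6 Conclusion

We have determined, up to constant factors and in the stated parameter ranges, the trade-off between queries and agents for one-round locally private recovery of a Mallows central ranking. The rule $K\approx\epsilon/2$ comes from perturbing answers separately. With joint perturbation, queries remain useful far beyond that point, and adaptive queries have an almost quadratic effect.

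Three questions remain. We have no matching upper bound for adaptive queries when $\epsilon$ grows. We do not treat $\theta$ close to 1, or questionnaires that agents choose with private randomness. Finally, our constants are large and we have run no experiments, so the gain at practical values of $m$ is unknown.
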